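\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm,float}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Exact Sieving for Exclusive Lasso Models: Small Memory Can Force Exponentially Many Passes in the Number of Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive sieving solves a sparse regression problem through small reduced problems, at the price of one pass over the $n$ features in each round. For the lasso with $m$ observations, Clarkson's reweighting finds an exact solution in $O(m/\delta)$ rounds while keeping $n^{\delta}\,{\rm poly}(m,1/\delta)$ features. In this paper, we show that the exclusive lasso admits no comparable guarantee when the number of groups is unrestricted. For each fixed $m\geq 2$, we prove that the worst-case number of passes needed to compute the exact fit is $\Theta_m(\delta^{-(m-1)})$, among all randomized algorithms that read the groups sequentially and have memory for $O(n^{\delta})$ features. The lower bound holds even if every group has two features. For large $m$, there are instances with $\log n=O(m^2)$ on which either the number of passes or the memory, measured in features, is exponential in $m$. The construction also applies to least absolute deviations regression, and separates its pass complexity exponentially from that of linear programming. The hard instances are ill-conditioned, and the lower bounds do not concern a fixed KKT tolerance.
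\end{abstract}

\medskip
\noindent
{\bf Keywords:} Adaptive sieving, exclusive lasso, pass complexity, pointer chasing, multidimensional search
\\[5pt]
{\bf AMS subject classification:} 90C06, 90C25, 90C60, 68Q17

\section{Introduction}
\label{sec:intro}

Let $A=[a_1,\dots,a_n]\in\R^{m\times n}$ be a feature matrix, $b\in\R^m$ a response vector, and $\{g_1,\dots,g_l\}$ a partition of the features into groups. This paper is concerned with the exclusive lasso model \cite{kowalski,zhou}
\begin{align}
\min_{x\in\R^n}\ \Big\{f(x):=\frac12\|Ax-b\|^2+\lambda\sum_{j=1}^l\|x_{g_j}\|_1^2\Big\},\label{eq:model}
\end{align}
where $\lambda>0$. Positive weights on the coordinates can be absorbed into $A$. All solutions $x^*$ of \eqref{eq:model} have the same residual $u^*=b-Ax^*$, and this vector of length $m$ determines the fit.

When $n$ is much larger than $m$, one would like to solve \eqref{eq:model} without handling all the features at once. For this purpose, Lin, Yuan, Sun and Toh \cite{lin} introduced the adaptive sieving (AS) strategy, which was developed further in \cite{yuan}. In each round, AS solves the problem restricted to a small index set, checks the KKT condition at every feature, and enlarges the index set. These papers prove finite termination, and their experiments show both few rounds and small reduced problems. It is natural to ask whether some sieving rule can guarantee the two properties together.

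For the lasso, the answer is positive in terms of $m$. Its dual has $m$ variables and is determined by at most $m$ of its constraints, so the reweighting method of Clarkson \cite{clarkson} applies. Assadi, Karpov and Zhang \cite{akz} showed that this method solves linear programs in $d$ variables, and related LP-type problems, with $O(dr)$ passes and memory $n^{1/r}{\rm poly}(d,\log n)$. This was an exponential improvement on the $O(r^{d-1})$ passes of Chan and Chen \cite{chanchen}. The exclusive lasso, however, typically selects a representative from every group, and the same argument gives only $(m+l)r+1$ rounds. The dependence on $l$ looks removable. The dual of \eqref{eq:model} still has $m$ variables, and a group with a single active feature merely contributes a rank-one quadratic term to it. One might therefore expect a bound that is polynomial in $m$ and $r$ alone.

The lower bounds that we are aware of do not exclude this. In fixed dimension, those of Munro and Paterson \cite{munro}, Guha and McGregor \cite{guha}, and \cite{akz,chanchen} give a number of passes that is linear in $r$. Assadi, Chen and Khanna \cite{ack} obtained polynomial pass lower bounds for weighted cut problems, where the number of passes is smaller than the dimension. We show that the expectation is false, for sieving and for every other method. The dual of \eqref{eq:model} is a sum of maxima, and in small memory such a sum can take exponentially more passes to minimize exactly than a single maximum.

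The main results are the following. Throughout, the features are read group by group, and the task is to compute $u^*$ exactly.
\begin{itemize}[noitemsep,topsep=0pt]
\item[1] For every $2\leq P\leq\binom{m-1+r}{r}-1$, we construct instances with $n\leq 2PQ^r$ features on which any randomized algorithm with at most $Q/(100P^6)$ bits of memory needs $P-1$ passes (Theorem \ref{thm:lower}). The instances may be taken to have either $P$ groups or groups of size two. Their entries have $O(P(P+r)\log(mPQ))$ bits.
\item[2] For fixed $m$, we give a matching algorithm that works for any number of groups (Theorem \ref{thm:upper}). With memory for $O(n^\delta)$ features, the pass complexity is thus $\Theta_m(\delta^{-(m-1)})$. Moreover, no algorithm keeps both the passes and the stored features polynomial in $m$ and $\log n$, and $O(\log l)$ observations suffice to force $l-1$ rounds of sieving with $n^{O(1/\log l)}$ features (Theorem \ref{thm:consequences}).
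\item[3] The lower bound also holds for exact least absolute deviations regression with $m-1$ unknowns (Theorem \ref{thm:lad}). Hence the pass bound of \cite{akz} has no analogue for this problem.
\end{itemize}

The main new ingredient is a matrix of rank at most $d$ and order $\binom{d+r}{r}-1$ in which each row, up to the diagonal, is governed by at most $r$ dominant entries. It lets a long chain of dependent decisions reuse the same $d$ coordinates. The information-theoretic part adapts the pointer chasing argument of Nisan and Wigderson \cite{nw}. It uses a conditioning inequality familiar from Raz \cite{raz}, and the device of hiding the relevant data among independent decoys, as in \cite{anrw}. The upper bound combines the multidimensional search of Megiddo \cite{megiddo}, which Zemel \cite{zemel} applied to sums of maxima, with the weighting of Cole \cite{cole} and random $\varepsilon$-nets \cite{hw}.

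Section \ref{sec:model} describes the computational model and records what Clarkson's method gives for \eqref{eq:model}. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} the upper bound. Their consequences are drawn in Section \ref{sec:consequences}, and Section \ref{sec:conclusion} lists what remains open.

\vspace{0.2cm}
\noindent\textbf{Notations and preliminaries:} We write $[Q]=\{0,\dots,Q-1\}$ and $s^+=\max\{s,0\}$. Distances between probability laws are total variation distances. A subscript in $O_m(\cdot)$ indicates the parameters on which the constant may depend. Put $M_j(u)=\max_{i\in g_j}|\ip{a_i}{u}|$. The dual of \eqref{eq:model} maximizes
\[
D(u):=\ip{b}{u}-\frac12\|u\|^2-\frac1{4\lambda}\sum_{j=1}^l M_j(u)^2 .
\]
Expanding the squares gives, for all $x$ and $u$,
\begin{align}
f(x)-D(u)={}&\frac12\|b-Ax-u\|^2+\lambda\sum_{j=1}^l\Big(\|x_{g_j}\|_1-\frac{M_j(u)}{2\lambda}\Big)^2\notag\\
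&+\sum_{j=1}^l\sum_{i\in g_j}\big(|x_i|M_j(u)-x_i\ip{a_i}{u}\big).\label{eq:gap}
\end{align}
Every term on the right is nonnegative. By Fenchel duality, all of them vanish at a primal-dual optimal pair. In particular, $u^*$ is the unique maximizer of $D$.

\section{Sieving as a multi-pass computation}
\label{sec:model}

\subsection{The computational model}
An instance has \emph{bit length} $B$ if the entries of $A$, $b$ and $\lambda$ are fractions with a common denominator, and the numerators and the denominator have at most $B$ bits. An algorithm is given $m$, $n$, $b$ and $\lambda$. In one \emph{pass} it reads $a_1,\dots,a_n$ in order, together with their group labels. The features of each group are consecutive. The algorithm has $S$ bits of memory and may use random bits, and its output is determined by its final state. By \emph{memory for $K$ features} we mean $KmB$ bits, which may be used in any way. In the lower bounds, the running time is unrestricted, and the random bits and the position in the input are not charged to the memory.

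One round of AS is one pass, since the KKT check evaluates $\ip{a_i}{u}$ for every $i$. The reduced problems and their solutions are determined by the features admitted so far. Thus the model covers AS with zero tolerance, whatever solver is used for the reduced problems. It also covers screening rules and sketches that fit in the memory. If a warm start is obtained from other values of $\lambda$, the passes spent on those values are counted.

\subsection{A weighted sieving strategy}
For an index set $I$, let $x$ minimize $f$ among the vectors supported in $I$, and let $u=b-Ax$. A feature $i\in g_j$ is a \emph{violator} of $I$ if $|\ip{a_i}{u}|>2\lambda\|x_{g_j}\|_1$. By strict convexity, $u$ and the norms $\|x_{g_j}\|_1$ do not depend on the choice of $x$. By the KKT condition, $x$ remains optimal for a larger index set if and only if that set contains no violator. Algorithm \ref{alg:weighted} is AS with Clarkson's rule for admitting features.

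\begin{algorithm}[H]\small
\caption{Weighted sieving for \eqref{eq:model}}
\label{alg:weighted}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an integer $r\geq1$.
\STATE \textbf{Initialization}: $I=\emptyset$, $T=(m+l)r+1$, $\beta=\lceil(30n)^{1/(r+1)}\rceil$, $h=\beta(m+l)T$.
\FOR{$k=1,\dots,T$}
\STATE \textbf{Step 1}. Give feature $i$ the weight $\beta^{c(i)}$, where $c(i)$ counts the index sets of rounds $1,\dots,k-1$ of which $i$ is a violator. In one pass, draw $h$ features independently with probabilities proportional to the weights.
\STATE \textbf{Step 2}. Add these features to $I$, and minimize $f$ among the vectors supported in $I$.
\ENDFOR
\STATE \textbf{Output}: the last minimizer.
\end{algorithmic}
\end{algorithm}

The weights are recomputed during the pass from the earlier solutions, and the draws are made by reservoir sampling. The next proposition is the argument of \cite{clarkson}, with the sampling lemma of \cite{gw}. We include it as the benchmark for our results.

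\begin{proposition}\label{prop:clarkson}
Algorithm \ref{alg:weighted} makes $(m+l)r+1$ passes, admits at most $hT$ features, and returns a solution of \eqref{eq:model} with probability at least $9/10$.
\end{proposition}
\begin{proof}
Every reduced problem has a solution with at most $m+l$ nonzeros. Indeed, once the signs are fixed, prescribing $Ax$ and the group norms imposes $m+l$ linear equations on nonnegative unknowns, and we may take a basic solution.

Consider $h+1$ independent draws in a given round. If one of them is a violator of the set formed by $I$ and the other $h$ draws, then it was drawn only once, and it lies in the support of every solution for the set formed by $I$ and all the draws. At most $m+l$ draws have this property. By symmetry, the violators of the new index set carry an expected fraction at most $(m+l)/(h+1)$ of the weight. The expected total weight therefore grows by a factor at most $1+1/T$ per round, and is below $3n$ at the end. With probability at least $9/10$ the final weight is below $30n\leq\beta^{r+1}$, and then no feature is a violator more than $r$ times.

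Fix a solution of \eqref{eq:model} with at most $m+l$ nonzeros. Its support contains a violator in each round that is not optimal. Hence one of the $T$ rounds is optimal, and so are all later ones.
\end{proof}

\section{A lower bound on the number of passes}
\label{sec:lower}

The following theorem shows that the dependence on $l$ in Proposition \ref{prop:clarkson} persists until $l$ is exponentially large in $\min\{m,r\}$.

\begin{theorem}\label{thm:lower}
Let $m\geq2$, $r\geq1$, $S\geq 1$, $P$ and $Q$ be integers with
\[
2\leq P\leq\binom{m-1+r}{r}-1,\qquad Q\geq100P^6S .
\]
In each of the two cases
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] there are exactly $P$ groups,
\item[(b)] every group has two features,
\end{itemize}
there is a distribution on instances of \eqref{eq:model} with $m$ observations, $n\leq2PQ^r$ features, $\lambda=1/2$, a fixed vector $b$ and bit length $O(P(P+r)\log(mPQ))$, such that any randomized algorithm with $S$ bits of memory and at most $P-2$ passes outputs $u^*$ with probability less than $1/4$. In case (a), the same holds for outputting the index of the largest coordinate of $x^*_{g_1}$.
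\end{theorem}

We briefly describe the idea. Put $d=m-1$. The features are divided among $P$ players, and the dual solution is essentially a point $z=\sum_t\tau_tc_t\in\R^d$ with random coefficients $\tau_t$. Player $e$ holds a list of candidate values for one linear form $\ip{w_e}{z}$. The correct candidate carries a pointer to the correct candidate of player $e+1$, so the algorithm learns one coefficient per pass. The difficulty is that $d$ is much smaller than $P$. What has been learned about $z$ could then allow a later player to recognize the correct candidate without the pointer. We prevent this by arranging that the known part of $\ip{w_e}{z}$ is masked by a larger unknown term. The mask has to be replaced fewer than $r$ times, and each replacement costs a factor $Q$ in the length of the list.

\subsection{A low-rank matrix with few dominant entries in each row}

\begin{proposition}\label{prop:matrix}
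Let $d,r\geq0$, $K\geq2$ and $0\leq P\leq\binom{d+r}{r}-1$ be integers, and put $\kappa=1/K$. There exist vectors $w_1,\dots,w_P$ in the unit simplex of $\R^d$ with $K^Pw_e\in\mathbb{Z}^d$, vectors $c_1,\dots,c_P\in[-1,1]^d$, and for each $e\in\{1,\dots,P\}$ a chain of positive integers
\[
C(e)=(e_1<e_2<\dots<e_j=e),\qquad j=j(e)\leq r,
\]
with the following properties, where $G_{e,t}=\ip{w_e}{c_t}$ and $e_0=0$.
\begin{itemize}
\item[(1)] For $e<P$, deleting the last element of $C(e+1)$ leaves a prefix of $C(e)$, possibly empty.
\item[(2)] For all $e$ and $1\leq i\leq j(e)$, we have $G_{e,e_i}\geq\kappa^{2P}$, and
\[
|G_{e,t}|\leq2\kappa\,G_{e,e_i}\quad\mbox{for all }t>e_{i-1}\mbox{ with }t\neq e_i .
\]
\end{itemize}
\end{proposition}
\begin{proof}
We use induction on $P$, the case $P=0$ being empty. If $P\geq1$, then $d,r\geq1$. By Pascal's identity we can write $P=P'+1+P''$ with
\[
0\leq P'\leq\binom{d-1+r}{r}-1,\qquad 0\leq P''\leq\binom{d+r-1}{r-1}-1 .
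\]
Take a system $(w',c',C')$ for $(d-1,r,P')$ and a system $(w'',c'',C'')$ for $(d,r-1,P'')$, with matrices $G'$ and $G''$. Let $o=(0,\dots,0,1)^T$, let ${\bf 1}$ be the vector of all ones, and define $Ly=\kappa y+(1-\kappa)y_d{\bf 1}$ on $\R^d$. Then $L^{-1}y=(y-(1-\kappa)y_d{\bf 1})/\kappa$, so $\|L^{-1}y\|_\infty\leq2\|y\|_\infty/\kappa$. With $s=P'+1$, set
\[
\begin{array}{llll}
w_e=(w'_e,0), & c_e=(c'_e,0), & C(e)=C'(e), & e<s,\\[2pt]
w_s=o, & c_s=o, & C(s)=(s), &\\[2pt]
w_{s+e}=L^Tw''_e,\quad & c_{s+e}=\kappa^{2P'+2}L^{-1}c''_e,\quad & C(s+e)=(s,\ s+C''(e)),\quad & 1\leq e\leq P''.
\end{array}
\]
Here $s+C''(e)$ is the chain shifted by $s$. The vector $w_{s+e}=\kappa w''_e+(1-\kappa)o$ lies in the simplex and has the stated denominator. Also $\|c_{s+e}\|_\infty\leq2\kappa^{2P'+1}\leq1$. The chains have length at most $r$. Property (1) is inherited within the two systems. It holds at the junctions because $C(s)=(s)$ and, if $P''\geq1$, $C(s+1)=(s,s+1)$.

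It remains to check (2). A row $e<s$ consists of a row of $G'$, followed by $0$, followed by entries of absolute value at most $2\kappa\cdot\kappa^{2P'}\leq2\kappa G_{e,e_i}$. Row $s$ has diagonal entry $1$, and its other entries have absolute value at most $2\kappa$. In row $s+e$, the entry in column $s$ is at least $1-\kappa\geq1/2$. The entries to its left have absolute value at most $\kappa$, and those to its right are
\[
G_{s+e,s+t}=\kappa^{2P'+2}G''_{e,t},
\]
which also have absolute value at most $\kappa$. This proves (2) for the first element $s$ of the chain. For the other elements, (2) involves only columns to the right of $s$. It follows from the last display and $\kappa^{2P'+2}\kappa^{2P''}=\kappa^{2P}$.
\end{proof}

For the rest of this section, we fix such a system with $d=m-1$ and
\[
K=120P^3Q,\qquad \mu=\kappa^{2P},\qquad \sigma=2\kappa PQ=\frac1{60P^2}.
\]
Property (2) then gives
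\begin{align}
Q\sum_{t>e_{i-1},\ t\neq e_i}|G_{e,t}|\leq\sigma\,G_{e,e_i}.\label{eq:dominance}
\end{align}

\subsection{A hidden sequence of pointers}
Let $v_1=0$. Let $v_2,\dots,v_P$ be uniform on $[Q]$ and $\omega_1,\dots,\omega_P$ uniform on $[1/3,2/3]$, all independent. We call these variables the \emph{secrets}, and put
\[
\tau_t=v_t+\omega_t\in[0,Q],\qquad Z_t=(\tau_1,\dots,\tau_t).
\]
Note that $\tau_t$ determines both $v_t$ and $\omega_t$.

Player $e$, with chain $(e_1,\dots,e_j)$, holds a table $T_e$ indexed by the words over $[Q]$ of lengths $1,\dots,j$. The \emph{null law} of an entry is uniform on $[1/3,2/3]$ for a word of length less than $j$, and uniform on $[Q]$ for a word of length $j$. For each $i\leq j$, the entry at the word $(v_{e_1},\dots,v_{e_i})$ is said to belong to \emph{stage} $e_i$. To \emph{plant} it means to set
\begin{align}
T_e(v_{e_1},\dots,v_{e_i})=
\begin{cases}
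\displaystyle\omega_{e_i}+\sum_{e_{i-1}<t<e_i}\frac{G_{e,t}}{G_{e,e_i}}\,\tau_t, & i<j,\\[4pt]
v_{e+1}, & i=j.
\end{cases}\label{eq:plant}
\end{align}
By \eqref{eq:dominance}, the sum in the first line has absolute value at most $\sigma$.

For $1\leq t\leq P-1$, define the law $\nu_t$ as follows. Draw the secrets, plant all entries of stages $1,\dots,t$, and draw all other entries independently from their null laws. Given the secrets, the tables are independent under $\nu_t$. The conditional law of $T_e$ depends only on $Z_t$ if $e\neq t$, and only on $(Z_t,v_{t+1})$ if $e=t$. Our instances will be generated from $\nu_{P-1}$.

We need the following standard inequality; see \cite{raz}.

\begin{proposition}\label{prop:conditioning}
Let $Y$ and $X_p$, $p\in[Q]$, be independent, and let ${\cal E}$ be an event determined by them with $\Pr({\cal E})\geq\zeta>0$. Let $F_p(x)$ be the probability of ${\cal E}$ when $X_p$ is set to $x$, divided by $\Pr({\cal E})$. Then
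\[
\frac1Q\sum_{p\in[Q]}\E\big(1-F_p(X_p)\big)^+\leq\sqrt{\frac{\ln(1/\zeta)}{2Q}} .
\]
\end{proposition}
\begin{proof}
The $p$-th expectation is the distance between the law of $X_p$ and its law given ${\cal E}$. The relative entropy of the joint law given ${\cal E}$ with respect to the product law is $\ln(1/\Pr({\cal E}))$, and it is at least the sum of the relative entropies of the marginals. Pinsker's inequality and the concavity of the square root finish the proof.
\end{proof}

Now consider a deterministic protocol in which the players speak in the order $P,P-1,\dots,1$ in every pass. Each message has $S$ bits, and is a measurable function of the speaker's table and the earlier messages. Let $\Pi_t$ be the list of all messages sent before the turn of player $t$ in pass $t$.

\begin{proposition}\label{prop:hiding}
Under $\nu_{P-1}$, the law of $(\Pi_{P-1},Z_{P-1},v_P)$ is within distance $1/5$ of a law under which $v_P$ is uniform and independent of $(\Pi_{P-1},Z_{P-1})$.
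\end{proposition}
\begin{proof}
Put $\eta_t=(t-1)/(5P)$. We prove by induction on $t\leq P-1$ that the law of $(\Pi_t,Z_t,v_{t+1})$ under $\nu_t$ is within distance $\eta_t$ of a law under which $v_{t+1}$ is uniform and independent of $(\Pi_t,Z_t)$. For $t=1$ this holds because player $1$ has not spoken in $\Pi_1$. Assume the claim for some $t\leq P-2$.

For a list $\pi$ of messages, let ${\cal E}_e(\pi)$ be the set of tables with which player $e$, given the earlier messages in $\pi$, would send the messages attributed to that player in $\pi$. Let $q_e^t(\pi)$ be the probability that $T_e\in{\cal E}_e(\pi)$ under $\nu_t$, given the secrets. By independence, the conditional probability of $\pi$ is $\prod_eq_e^t(\pi)$.

\emph{Step 1: planting one more stage.} Let ${\cal A}$ and ${\cal A}'$ be the laws of $(\Pi_t,Z_{t+1},v_{t+2})$ under $\nu_t$ and $\nu_{t+1}$, respectively. The secrets have the same law in both cases, so
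\begin{align}
{\rm dist}({\cal A},{\cal A}')=\E_{\cal A}\Big(1-\prod_eF^e\Big)^+\leq\E_{\cal A}\min\Big\{1,\sum_e(1-F^e)^+\Big\},\qquad F^e:=\frac{q_e^{t+1}(\Pi_t)}{q_e^t(\Pi_t)}.\label{eq:ratio}
\end{align}
We have $F^e=1$ unless $t+1\in C(e)$, and in that case $e>t$.

Let $\zeta=2^{-P^2S}/(20P)$, so that $\ln(1/\zeta)\leq2P^2S$. Call $(\Pi_t,Z_t)$ \emph{good} if $q_e^t(\Pi_t)\geq\zeta$ for all $e>t$. This is well defined, because these numbers depend on the secrets only through $Z_t$. If the pair is not good, then $\Pi_t$ has conditional probability less than $\zeta$ given the secrets. As $\Pi_t$ takes at most $2^{P^2S}$ values, this happens with probability at most $1/(20P)$ under ${\cal A}$.

Fix a good pair, and suppose for the moment that $(v_{t+1},\omega_{t+1},v_{t+2})$ is drawn independently of it. Consider a player $e$ with $e_i=t+1$. Under $\nu_t$, the entries
\[
X_p=T_e(v_{e_1},\dots,v_{e_{i-1}},p),\qquad p\in[Q],
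\]
have their null laws and are independent of each other and of the rest of $T_e$. Apply Proposition \ref{prop:conditioning} to the event ${\cal E}_e(\Pi_t)$. In its notation, $F^e=F_{v_{t+1}}(\xi)$, where $\xi$ is the value planted by \eqref{eq:plant}. This value is independent of $v_{t+1}$. It is either $v_{t+2}$, or $\omega_{t+1}$ shifted by an amount that is determined by $Z_t$ and is at most $\sigma$ in absolute value. In both cases its law is within distance $3\sigma$ of the null law. Therefore
\[
\E(1-F^e)^+\leq P\sqrt{S/Q}+3\sigma\leq\frac1{10P^2}+\frac1{20P^2}.
\]

Under ${\cal A}$, the pair $(\omega_{t+1},v_{t+2})$ is independent of $(\Pi_t,Z_t,v_{t+1})$. By the induction hypothesis, ${\cal A}$ is thus within distance $\eta_t$ of a law for which the supposition above is true. The last integrand in \eqref{eq:ratio}, multiplied by the indicator of a good pair, lies in $[0,1]$. Summing over at most $P$ players, we obtain
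\[
{\rm dist}({\cal A},{\cal A}')\leq\frac1{20P}+\eta_t+\frac1{10P}+\frac1{20P}=\eta_{t+1}.
\]

\emph{Step 2: continuing the protocol.} The list $\Pi_{t+1}$ extends $\Pi_t$ by the messages of players $t,\dots,1$ in pass $t$ and of players $P,\dots,t+2$ in pass $t+1$. Player $t+1$ is not among them. Under $\nu_{t+1}$, given the secrets and $\Pi_t=\pi$, an extension $\pi'$ therefore has probability
\[
\prod_{e\neq t+1}\frac{q_e^{t+1}(\pi')}{q_e^{t+1}(\pi)} .
\]
This defines a transition kernel that depends on $(\pi,Z_{t+1})$ but not on $v_{t+2}$. Where a denominator vanishes, we let the kernel return a fixed extension. Applied to ${\cal A}'$, the kernel produces the law of $(\Pi_{t+1},Z_{t+1},v_{t+2})$ under $\nu_{t+1}$. Applied to ${\cal A}$, it produces a law under which $v_{t+2}$ is uniform and independent of the other two components. A kernel does not increase distances, so the claim holds for $t+1$.
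\end{proof}

\subsection{From tables to affine functions}
Draw the tables from $\nu_{P-1}$, and put $z=\sum_{t=1}^P\tau_tc_t$, so that $\|z\|_\infty\leq PQ$. Number the $N_e=Q^{j(e)}$ words of length $j=j(e)$ lexicographically from $1$ to $N_e$. Let $k_e$ be the number of the word $(v_{e_1},\dots,v_{e_j})$. Note that $k_1=1$. If $(p_1,\dots,p_j)$ is the word with number $k$, define the threshold
\[
\theta_e(k)=\sum_{i<j}G_{e,e_i}\big(p_i+T_e(p_1,\dots,p_i)\big)+G_{e,e}\,p_j\ \in[0,PQ],
\]
and let $\hat\theta_e(k)$ be $\theta_e(k)$ rounded down to a multiple of $\mu/16$.

For $e<P$, take the first $j(e+1)-1$ letters of this word and append $T_e(p_1,\dots,p_j)$. Let $s_e(k)$ be the number of the resulting word of player $e+1$. Proposition \ref{prop:matrix}(1) and \eqref{eq:plant} give $s_e(k_e)=k_{e+1}$. We also set $s_e(0)=0$, $s_P\equiv0$ and $w_{P+1}=0$. With $\rho=\mu/(16PQ^{r+1})$, define the affine functions
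\begin{align}
\phi_{e,k}(y)=\rho^{e-1}\Big(\ip{w_e}{y}-\hat\theta_e(k)-\rho\big(s_e(k)-s_e(k-1)\big)\ip{w_{e+1}}{y}\Big),\qquad1\leq k\leq N_e.\label{eq:phi}
\end{align}
The functions $\phi_{e,k}$ are determined by the table $T_e$ alone.

\begin{proposition}\label{prop:affine}
Put $\gamma=\rho^P$. The following statements hold for every outcome.
\begin{itemize}
\item[(1)] $\phi_{e,k}(z)\geq\gamma$ for $k\leq k_e$, and $\phi_{e,k}(z)\leq-\gamma$ for $k>k_e$.
\item[(2)] $\sum_{e=1}^P\sum_{k\leq k_e}\nabla\phi_{e,k}=w_1$.
\item[(3)] Suppose that $y\in\R^d$ satisfies $\phi_{P,k_P}(y)\geq0$ and, if $k_P<N_P$, also $\phi_{P,k_P+1}(y)\leq0$. Then $v_P$ belongs to a set of at most three integers that is determined by $(y,Z_{P-1})$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq:plant}, for $1\leq i\leq j$ we have
\begin{align}
\sum_{i'<i}G_{e,e_{i'}}\big(v_{e_{i'}}+T_e(v_{e_1},\dots,v_{e_{i'}})\big)=\sum_{t\leq e_{i-1}}G_{e,t}\tau_t.\label{eq:prefix}
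\end{align}
Let $(p_1,\dots,p_j)$ be the word with number $k$. Let $i$ be the first index with $p_i\neq v_{e_i}$, and let $i=j$ if there is none. Put $\xi=T_e(p_1,\dots,p_i)$ if $i<j$, and $\xi=0$ if $i=j$. The terms in \eqref{eq:prefix} cancel in $\ip{w_e}{z}-\theta_e(k)$. Applying \eqref{eq:dominance} to the remaining terms of $\ip{w_e}{z}$ and of $\theta_e(k)$ gives
\[
\ip{w_e}{z}-\theta_e(k)=G_{e,e_i}\big(v_{e_i}-p_i+\omega_{e_i}-\xi+\vartheta\big),\qquad|\vartheta|\leq2\sigma\leq1/12 .
\]
If $i<j$, then $\xi$ is not a planted entry, and $|\omega_{e_i}-\xi+\vartheta|<1/2$. If $i=j$, then $\omega_{e_i}+\vartheta\in[1/4,3/4]$. In both cases the difference is at least $\mu/4$ for $k\leq k_e$, and at most $-\mu/4$ for $k>k_e$. Rounding changes it by at most $\mu/16$. At $y=z$, the last term in the bracket in \eqref{eq:phi} is at most $\rho Q^r\cdot PQ=\mu/16$ in absolute value. Since $\rho^{e-1}\mu/8\geq\gamma$, this proves (1).

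For (2), the inner sum is $\rho^{e-1}k_ew_e-\rho^es_e(k_e)w_{e+1}$. These vectors telescope to $k_1w_1=w_1$.

For (3), let $\theta$ be the right-hand side of \eqref{eq:prefix} for $e=P$ and $i=j(P)$. It is determined by $Z_{P-1}$. If $v_P\neq Q-1$, then $\theta_P(k_P)=\theta+G_{P,P}v_P$ and $\theta_P(k_P+1)=\theta+G_{P,P}(v_P+1)$. The two assumed inequalities give
\[
v_P-\frac1{16}\leq\frac{\ip{w_P}{y}-\theta}{G_{P,P}}\leq v_P+1 .
\]
This leaves at most two values of $v_P$ besides $Q-1$.
\end{proof}

\subsection{From affine functions to the exclusive lasso model}
One additional observation turns a sum of maxima of affine functions into an instance of \eqref{eq:model}.

\begin{proposition}\label{prop:embedding}
Let $\psi_i(y)=\ip{\alpha_i}{y}+\beta_i$, $i=1,\dots,n$, be affine functions on $\R^d$, divided into groups $g_1,\dots,g_l$. Let $z\in\R^d$, $0<\gamma\leq1$ and $R\geq1$, and assume that $\|z\|$, $|\beta_i|$ and $|\psi_i(z)|$ are all at most $R$. Suppose that each $g_j$ contains an index $i_j$ with $\psi_{i_j}(z)\geq\psi_i(z)+\gamma$ for all other $i\in g_j$. Consider \eqref{eq:model} with
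\[
a_i=(1+\varepsilon\beta_i,\ \alpha_i),\qquad b=\Big(l+1,\ \sum_{j=1}^l\alpha_{i_j}\Big),\qquad\lambda=\frac12,\qquad\varepsilon=\frac{\gamma}{100\,l^2R^2}.
\]
Then every solution has $x^*_{i_j}>9/10$ for all $j$, and its other coordinates are at most $1/50$ in absolute value. Moreover, $u^*=u_0(1,\varepsilon y)$ with $u_0>0$, where $\psi_{i_j}(y)\geq\psi_i(y)$ for all $j$ and all $i\in g_j$.
\end{proposition}
\begin{proof}
Let $x^\circ$ be the indicator vector of $\{i_1,\dots,i_l\}$, and let $u^\circ=(1,\varepsilon z)$. Then $\ip{a_i}{u^\circ}=1+\varepsilon\psi_i(z)\in[0.99,1.01]$, so $M_j(u^\circ)=1+\varepsilon\psi_{i_j}(z)$. Also $b-Ax^\circ-u^\circ=-\varepsilon(\sum_j\beta_{i_j},\,z)$. By \eqref{eq:gap},
\[
f(x^*)-D(u^\circ)\leq f(x^\circ)-D(u^\circ)\leq\frac{\varepsilon^2R^2}{2}(l^2+1+l)\leq\Gamma:=2\varepsilon^2l^2R^2 .
\]
Now apply \eqref{eq:gap} to the pair $(x^*,u^\circ)$. Each index outside $\{i_1,\dots,i_l\}$ contributes at least $\varepsilon\gamma|x_i^*|$. These coordinates thus have total absolute value at most $\Gamma/(\varepsilon\gamma)=1/50$. The quadratic terms show that $\|u^*-u^\circ\|$ and $\big|\|x^*_{g_j}\|_1-M_j(u^\circ)\big|$ are at most $\sqrt{2\Gamma}\leq1/50$. Hence $|x^*_{i_j}|\geq0.95$, and the first coordinate $u_0$ of $u^*$ is positive. A negative $x^*_{i_j}$ would contribute more than $1>\Gamma$, so $x^*_{i_j}\geq0.95$.

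Finally, all terms of \eqref{eq:gap} vanish at $(x^*,u^*)$, which gives $\ip{a_{i_j}}{u^*}=M_j(u^*)$. Writing $u^*=u_0(1,\varepsilon y)$, we have $\ip{a_i}{u^*}=u_0(1+\varepsilon\psi_i(y))$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case (a), player $e$ forms one group, which consists of the partial sums $\sum_{k'\leq k}\phi_{e,k'}$ for $k=0,\dots,N_e$. In case (b), player $e$ forms the $N_e$ groups $\{\phi_{e,k},0\}$. In both cases $n\leq2PQ^r$. By Proposition \ref{prop:affine}(1), each group has a unique largest function at $z$, with margin $\gamma$. In case (a) it is the partial sum with $k=k_e$. By Proposition \ref{prop:affine}(2), the gradients of the largest functions add up to $w_1$. Since $|\phi_{e,k}(0)|\leq PQ$ and $|\phi_{e,k}(z)|\leq3PQ$, Proposition \ref{prop:embedding} applies with $R=3mPQ^{r+1}$.

The resulting instance has $d+1=m$ observations and the fixed response $b=(l+1,w_1)$. The integer $\varepsilon^{-1}\rho^{-P-1}$ is a common denominator of its entries. Since $\log(1/\rho)=O((P+r)\log(PQ))$, the bit length is as stated. We list the features of player $P$ first, then those of player $P-1$, and so on.

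By averaging, it suffices to consider an algorithm whose random bits are fixed. The features of each player are determined by that player's table. The players can therefore simulate the algorithm, each sending the contents of the memory after processing their own features. Once the algorithm has stopped, they send constant messages. The list $\Pi_{P-1}$ contains $P-2$ complete passes, so it determines the output.

If the output is $u^*$, then it determines the point $y$ of Proposition \ref{prop:embedding}. In both cases, this point satisfies the assumption of Proposition \ref{prop:affine}(3). Thus success implies that $v_P$ lies in a set of at most three values determined by $(\Pi_{P-1},Z_{P-1})$. By Proposition \ref{prop:hiding}, this has probability at most $1/5+3/Q<1/4$. In case (a), the index of the largest coordinate of $x^*_{g_1}$ determines $k_P$, and hence $v_P$, so the same bound applies.
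\end{proof}

\begin{remark}
The bit length in Theorem \ref{thm:lower} is $O(\log Q)$ for fixed $m$, $r$ and $P$, but it grows with $P$. Some growth is unavoidable. One pass yields a supergradient of $D$, so the ellipsoid method needs a number of passes that is polynomial in $m$, $B$ and $\log n$. The theorem therefore concerns guarantees that are independent of conditioning, such as Proposition \ref{prop:clarkson} and the finite termination result of \cite{lin}. It makes no claim about reaching a fixed KKT tolerance. By Proposition \ref{prop:embedding}, case (a) does cover approximating $x^*_{g_1}$ to within $2/5$ in every coordinate.
\end{remark}

\section{A matching upper bound for a fixed number of observations}
\label{sec:upper}

In this section, we show that the exponent $m-1$ in Theorem \ref{thm:lower} is the right one.

\begin{theorem}\label{thm:upper}
For every $m\geq2$ there is a constant $C_m$ with the following property. For every $r\geq1$, there is a randomized algorithm that computes $u^*$ exactly, with probability at least $9/10$, on every instance with $m$ observations, $n\geq2$ features and bit length $B$. It uses at most $C_mr^{m-1}$ passes and $C_m\,n^{1/r}(\log2n)^{C_m}B$ bits of memory, whatever the number of groups.
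\end{theorem}

We may assume that $b\neq0$. Put
\[
N(y)=\|y\|^2+\frac1{2\lambda}\sum_{j=1}^lM_j(y)^2 .
\]
This function is strongly convex and homogeneous of degree two, and $D(u)=\ip{b}{u}-N(u)/2$. For an affine subspace $E$, let $y_E$ be the minimizer of $N$ on $E$. Maximizing $D$ along rays shows that $u^*=y_E/N(y_E)$ for $E=\{y:\ip{b}{y}=1\}$, which has dimension $m-1$. We compute $y_E$ and $N(y_E)$ by recursion on $\dim E$. If $\dim E=0$, one pass suffices.

\subsection{Sign tests and tournaments}

\paragraph{Sign tests.} Suppose that $E$ and an affine function $\chi$ are described by $O_m(B+\log n)$ bits. The hyperplanes on which two of the functions $\pm\ip{a_i}{\cdot}$ agree divide $E$ into relatively open faces. On the face that contains $y_E$, the function $N$ is a single strongly convex quadratic, and $y_E$ minimizes this quadratic over the affine hull of the face. By Cramer's rule, $y_E$ is rational with $O_m(B+\log n)$ bits. We can therefore write down a cube ${\cal C}$ containing $y_E$, and a number $\eta>0$ such that $\chi(y_E)=0$ or $|\chi(y_E)|>\eta$. Both have $O_m(B+\log n)$ bits.

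If $\chi$ is constant on $E$, its sign is known. Otherwise, let $V(s)$ be the minimum of $N$ on $E\cap\{\chi=s\}$. The function $V$ is strictly convex, and its minimizer is $\chi(y_E)$. Hence $\chi(y_E)>0$ if and only if $V(\eta)<V(0)$, and $\chi(y_E)<0$ if and only if $V(-\eta)<V(0)$. Three recursive calls thus determine the sign of $\chi(y_E)$. The calls for several tests are run side by side and share their passes.

\paragraph{Tournaments.} Fix an integer $q\geq4$, and let $H=\lceil\log_q(2n)\rceil$. For each group $g_j$, place the functions $\pm\ip{a_i}{\cdot}$, $i\in g_j$, in the order of the input at the leaves of a tree of height $H$. Each level is formed by joining consecutive nodes of the level below in blocks of $q$, the last block being possibly smaller. Each node stands for the maximum of the leaves below it, so the root stands for $M_j$.

Let $\Omega$ be a polytope. Every leaf is \emph{settled} on $\Omega$. An inner node is settled if all its children are settled and one of them dominates the others on $\Omega$. A settled node agrees on $\Omega$ with one of its leaves, which we call its \emph{representative}. It stays settled when $\Omega$ shrinks. A node is \emph{active} if it is not settled but all its children are. No active node lies below another, and every unsettled node is active or lies above an active node.

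Since the groups are consecutive, one pass with a stack of $O(qH)$ representatives enumerates the active nodes together with the representatives of their children. Domination is checked by linear programming over $\Omega$. Nothing has to be stored for individual groups between passes.

\subsection{The recursive search}

\begin{algorithm}[H]\small
\caption{Minimizing $N$ on an affine subspace $E$ with $\dim E\geq1$}
\label{alg:search}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $\Omega={\cal C}\cap E$ and $h=\lceil Cq^3\log 2n\rceil$, where $C$ depends only on $m$.
\WHILE{some node is active on $\Omega$}
\STATE \textbf{Step 1}. For each active node of height $i$ and each pair of its children, give the difference of the two representatives the weight $q^{H-i}$. In one pass, draw $h$ of these differences independently with probabilities proportional to the weights.
\STATE \textbf{Step 2}. Test their signs at $y_E$. The corresponding weak inequalities cut out of ${\cal C}\cap E$ a polytope $F$ containing $y_E$.
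\STATE \textbf{Step 3}. Test the affine functions that define the simplices spanned by vertices of $F$. Choose such a simplex $\Sigma$ containing $y_E$, and replace $\Omega$ by $\Omega\cap\Sigma$.
\ENDWHILE
\STATE \textbf{Output}: the minimizer and the minimum of $N$ on $\Omega$.
\end{algorithmic}
\end{algorithm}

The simplex in Step 3 exists by Carath\'eodory's theorem. When the loop ends, all roots are settled. Then $N$ agrees on $\Omega$ with a quadratic form whose matrix is accumulated in one more pass. Since $y_E\in\Omega$, minimizing this form over $\Omega$ gives the correct output.

\begin{proposition}\label{prop:phases}
Let $\Phi$ be the sum of $q^{H-i}$ over the active nodes, where $i$ is the height of the node. With probability at least $1-(2n)^{O(m)-C/m^2}$, one iteration of Algorithm \ref{alg:search} reduces $\Phi$ to at most $2\Phi/q$.
\end{proposition}
\begin{proof}
The differences in Step 1 have total weight at most $q^2\Phi$, and there are at most $(2n)^2$ of them. They have $(2n)^{O(m)}$ sign patterns on $\R^m$. Hence there are $(2n)^{O(m)}$ sets of the form $\{\chi:\chi(y)\chi(y')<0\}$. By a union bound, with the stated probability the sample meets every such set that carries a fraction at least $1/(m^2q^3)$ of the weight.

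No sampled function takes opposite signs at two vertices of $\Sigma$, and $\Sigma$ has at most $m$ vertices. The differences that change sign on $\Sigma$ therefore have weight at most $q^{-3}\cdot q^2\Phi=\Phi/q$. If an active node has no such difference, then its children are totally ordered on $\Omega\cap\Sigma$, and it becomes settled. So the nodes that remain active contribute at most $\Phi/q$.

A newly active node lies strictly above a formerly active node, and distinct newly active nodes lie above distinct ones. Their contribution is thus also at most $\Phi/q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Initially $\Phi\leq2nq^H\leq q^{2H}$, and $\Phi\geq1$ as long as some node is active. Since $2/q\leq q^{-1/2}$, the loop ends after at most $4H+1$ iterations if all of them behave as in Proposition \ref{prop:phases}. We abort if it runs longer. The number $p_k$ of passes in dimension $k$ then satisfies $p_0=1$ and $p_k\leq(4H+1)(1+2p_{k-1})+2$. Hence $p_{m-1}=O_m(H^{m-1})$.

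The polytope $F$ is cut out of ${\cal C}\cap E$ by sums and differences of features, and does not involve earlier simplices. By induction on the depth of the recursion, all subspaces and all tested functions are therefore described by $O_m(B+\log n)$ bits. The polytope $F$ has $O_m(h^m)$ vertices, so a call starts $O_m(h^{m^2})$ simultaneous subcalls. The depth is less than $m$. The total memory is consequently $O_m\big((q\log2n)^{c}B\big)$ bits for an exponent $c=O(m^3)$.

Take $q=\max\{4,\lfloor n^{1/(cr)}\rfloor\}$. Then $H=O_m(r)$, and the memory is as claimed. The total number of iterations in all calls is at most $(2Cn)^{O_m(1)}$. By Proposition \ref{prop:phases}, a sufficiently large $C$, depending only on $m$, makes the probability of aborting less than $1/10$.
\end{proof}

\section{Consequences}
\label{sec:consequences}

\subsection{The pass complexity of exclusive lasso models}
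Below, an algorithm \emph{solves} a class of instances if it outputs $u^*$ with probability at least $2/3$ on each of them.

\begin{theorem}\label{thm:consequences}
(1) Fix $m\geq2$ and $0<\delta<1$. Let $p_m(\delta)$ be the least number of passes with which an algorithm with $O_{m,\delta}(n^\delta B)$ bits of memory solves all instances with $m$ observations. Then
\[
\frac{\delta^{-(m-1)}}{(m-1)!}-2\ \leq\ p_m(\delta)\ \leq\ 2^{m-1}C_m\,\delta^{-(m-1)} .
\]
The lower bound holds already for groups of size two.

\noindent(2) Fix $l\geq2$, and let $r=\lceil\log_2(l+1)\rceil$ and $m=r+1$. Algorithm \ref{alg:weighted} solves all instances with $m$ observations and $l$ groups in $O(l\log l)$ passes, and admits $O_l(n^{1/(r+1)})$ features. Every algorithm that solves them with $O_l(n^{1/(r+1)}(B+\log n))$ bits of memory needs at least $l-1$ passes.

\noindent(3) For all sufficiently large $m$, every algorithm with memory for $2^m$ features that solves all instances with $m$ observations, groups of size two and $\log_2n\leq10m^2$ needs at least $2^{m-1}-1$ passes.
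\end{theorem}
\begin{proof}
(1) The upper bound is Theorem \ref{thm:upper} with $r=\lfloor1/\delta\rfloor+1$. For the lower bound, take $r=\lceil1/\delta\rceil-1$ and $P=\binom{m-1+r}{r}-1$. Then $P+1\geq(r+1)^{m-1}/(m-1)!\geq\delta^{-(m-1)}/(m-1)!$, and we may assume that $P\geq2$. On the instances of Theorem \ref{thm:lower}(b), the memory is $O_{m,\delta}(Q^{r\delta}\log Q)$. Since $r\delta<1$, this is at most $Q/(100P^6)$ for large $Q$. Thus $P-1$ passes are needed.

(2) The first assertion is Proposition \ref{prop:clarkson}. For the second, note that $\binom{2r}{r}\geq2^r\geq l+1$, and apply Theorem \ref{thm:lower}(a) with $P=l$ and $Q$ large.

(3) Apply Theorem \ref{thm:lower}(b) with $r=m-1$, $P=2^r$ and $Q=P^{10}$. Then $\log_2n\leq1+r+10r^2\leq10m^2$ and $B=O(mP^2)$. Memory for $2^m$ features amounts to $O(m^2P^3)$ bits, which is at most $P^4/100$ for large $m$.
\end{proof}

With a single group, Proposition \ref{prop:clarkson} gives $O(m/\delta)$ passes in the setting of (1). With $r=\lceil\log_2n\rceil$, it gives $O(m\log n)$ passes and ${\rm poly}(m,\log n)$ features. The exponential behavior in Theorem \ref{thm:consequences} is therefore caused by the number of groups.

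\subsection{Least absolute deviations regression}
The least absolute deviations problem is to minimize $\sum_i|\psi_i(y)|$ over $y\in\R^d$, where the $\psi_i$ are affine functions that are read sequentially. For $d=1$ it is the weighted median problem.

\begin{theorem}\label{thm:lad}
Let $m$, $r$, $S$, $P$ and $Q$ be as in Theorem \ref{thm:lower}, and let $d=m-1$. There is a distribution on least absolute deviations problems with $d$ unknowns, at most $2PQ^r$ terms and bit length $O(P(P+r)\log(mPQ))$, such that any randomized algorithm with $S$ bits of memory and at most $P-2$ passes outputs an exact minimizer with probability less than $1/4$.
\end{theorem}
\begin{proof}
With the functions \eqref{eq:phi} and $R=3mPQ^{r+1}$, consider
\[
\sum_{e=1}^P\Big(\sum_{k=1}^{N_e}|\phi_{e,k}(y)|+\Big|R+\sum_{k=1}^{N_e}\phi_{e,k}(y)\Big|\Big)+\big|R-2\ip{w_1}{y}\big| .
\]
Player $e$ holds the terms of the $e$-th summand, and the last term is fixed. Bound $|\phi_{e,k}|$ from below by $\phi_{e,k}$ for $k\leq k_e$ and by $-\phi_{e,k}$ for $k>k_e$. Bound each remaining absolute value from below by its argument. The sum of these bounds is
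\[
2\sum_{e=1}^P\sum_{k\leq k_e}\phi_{e,k}(y)-2\ip{w_1}{y}+(P+1)R,
\]
which is constant by Proposition \ref{prop:affine}(2). All the bounds are equalities at $y=z$, by Proposition \ref{prop:affine}(1) and the choice of $R$. Hence they are equalities at every minimizer, and every minimizer satisfies the assumption of Proposition \ref{prop:affine}(3). The proof now ends as that of Theorem \ref{thm:lower}.
\end{proof}

For fixed $d$ and $\delta$, and memory $O(n^\delta B)$ with $n$ the number of terms, the calculation in Theorem \ref{thm:consequences}(1) now gives at least $\delta^{-d}/d!-2$ passes. In comparison, minimizing $\max_i|\psi_i(y)|$ is a linear program in $d+1$ variables, and it takes $O(d/\delta)$ passes by \cite{akz}.

\section{Conclusion}
\label{sec:conclusion}

For a fixed number $m$ of observations and memory for $O(n^\delta)$ features, computing the exact fit of the exclusive lasso takes $\Theta_m(\delta^{-(m-1)})$ passes in the worst case. The dependence of exact sieving on the number of groups is thus a property of the model. In the regime of Theorem \ref{thm:consequences}(2), sieving with Clarkson's weights is within a factor $O(\log l)$ of the best possible number of passes. The bounds do not match when $r$ is fixed and $m$ grows. There, Theorem \ref{thm:lower} gives $\Omega_r(m^r)$ passes for memory $n^\delta$ with $\delta<1/r$, and we do not know whether $m^{O(r)}$ passes suffice. Our results also leave open how the number of rounds depends on the number of groups for random or well-conditioned data.

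\begin{thebibliography}{99}\small

\bibitem{anrw} N. Alon, N. Nisan, R. Raz and O. Weinstein, Welfare maximization with limited interaction, in \emph{Proc. FOCS}, 2015.

\bibitem{ack} S. Assadi, Y. Chen and S. Khanna, Polynomial pass lower bounds for graph streaming algorithms, in \emph{Proc. STOC}, 2019.

\bibitem{akz} S. Assadi, N. Karpov and Q. Zhang, Distributed and streaming linear programming in low dimensions, in \emph{Proc. PODS}, 2019; arXiv:1903.05617.

\bibitem{chanchen} T. M. Chan and E. Y. Chen, Multi-pass geometric algorithms, \emph{Discrete Comput. Geom.}, 37 (2007), 79--102.

\bibitem{clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, \emph{J. ACM}, 42 (1995), 488--499.

\bibitem{cole} R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, \emph{J. ACM}, 34 (1987), 200--208.

\bibitem{gw} B. G\"artner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, \emph{Discrete Comput. Geom.}, 25 (2001), 569--590.

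\bibitem{guha} S. Guha and A. McGregor, Tight lower bounds for multi-pass stream computation via pass elimination, in \emph{Proc. ICALP}, 2008.

\bibitem{hw} D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, \emph{Discrete Comput. Geom.}, 2 (1987), 127--151.

\bibitem{kowalski} M. Kowalski, Sparse regression using mixed norms, \emph{Appl. Comput. Harmon. Anal.}, 27 (2009), 303--324.

\bibitem{lin} M. Lin, Y. Yuan, D. Sun and K.-C. Toh, Adaptive sieving with PPDNA: generating solution paths of exclusive lasso models, arXiv:2009.08719, 2020.

\bibitem{megiddo} N. Megiddo, Linear programming in linear time when the dimension is fixed, \emph{J. ACM}, 31 (1984), 114--127.

\bibitem{munro} J. I. Munro and M. S. Paterson, Selection and sorting with limited storage, \emph{Theoret. Comput. Sci.}, 12 (1980), 315--323.

\bibitem{nw} N. Nisan and A. Wigderson, Rounds in communication complexity revisited, \emph{SIAM J. Comput.}, 22 (1993), 211--219.

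\bibitem{raz} R. Raz, A parallel repetition theorem, \emph{SIAM J. Comput.}, 27 (1998), 763--803.

\bibitem{yuan} Y. Yuan, M. Lin, D. Sun and K.-C. Toh, Adaptive sieving: a dimension reduction technique for sparse optimization problems, arXiv:2306.17369, 2023.

\bibitem{zemel} E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, \emph{Inform. Process. Lett.}, 18 (1984), 123--128.

\bibitem{zhou} Y. Zhou, R. Jin and S. C. H. Hoi, Exclusive lasso for multi-task feature selection, in \emph{Proc. AISTATS}, 2010.

\end{thebibliography}

\end{document}
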